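# Approximating Every Euclidean-Invariant Point Process with Time-Dependent Hard-Core Pair Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-range pair interactions are the simplest model of dependence between cells, and at equilibrium they describe only a narrow family of spatial patterns. We show that this restriction disappears when the interaction weights vary in time. We study the insertion and removal dynamics of Denoising Papangelou Score Matching (DPSM) on $\mathbb R^d$. The fields are radial pair fields of a fixed range, built from $2d+4$ fixed basis functions and an adjustable hard core, with no hidden cell types. Started from Poisson noise, these dynamics approximate every Euclidean-invariant marked point process in distribution. For locally absolutely continuous laws, the approximation holds in total variation on any bounded window. When error is measured per unit volume over all of space, pair fields approximate exactly the same laws as arbitrary equivariant transformations of Poisson noise. These are existence results, and the constructed schedules are not efficient. We also exhibit a non-Poisson law that pair fields can approximate, but for which their noisy pseudolikelihood optimum generates a Poisson process.

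## 1 Introduction

The arrangement of cells in a tissue has features that pairs of nearby cells do not describe, such as rings, compartments, and recurring groups of several cell types. A generative model has to produce these features from some rule for placing cells. It is natural to expect that the rule must be as rich as the features, with many-body terms for many-body structure and a long range for large structure.

Denoising Papangelou Score Matching (Anonymous, 2026) makes this expectation precise enough to test. In DPSM, one time-dependent field $r$ controls generation: cells appear at a rate proportional to $r$ and disappear at rate $1/r$. That work uses radial pair fields for Strauss-type data and moves to global mixtures and neural energies for structured tissue. It closes by naming the expressivity of the fields as a limitation. We ask what the smallest of these models can generate.

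The answer is that a pair field can imitate any other equivariant generator, to any accuracy. Given time, it gathers points into microscopic clusters, uses the number of points in a cluster as memory, passes messages between nearby clusters, and finally erases all but the desired points. Our contributions are:

- **Universality with a fixed basis.** Hard-core pair fields of range one approximate every Euclidean-invariant law locally (Theorem 1). In the plane, eight radial functions suffice for all targets and accuracies. With a position-dependent activity, they approximate every absolutely continuous law on a cube (Theorem 3).
- **A characterization that is uniform in tissue size.** With error measured per unit volume, the limits of pair-field outputs are exactly the limits of equivariant Poisson factors (Theorem 2).
- **A separation between model and objective.** Noisy pseudolikelihood on the DPSM corruption path can fail to use any of this expressive power (Proposition 6).

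## 2 Related work

**Pair interactions and point-process generators.** Pair potentials are standard in spatial statistics and are often fitted by pseudolikelihood (Baddeley & Turner, 2000). Their birth–death dynamics are mostly studied as a route to a Gibbs equilibrium; see Göbel et al. (2026) for recent results. Inverse design looks for a static pair potential with a prescribed ground state (Cohn & Kumar, 2009). Point set diffusion (Lüdke et al., 2025) and DPSM use time-dependent rules instead. We know of no earlier characterization of what birth–death dynamics with pair fields can generate.

**Universality through time dependence.** Controlled differential equations can be universal even when their vector fields are simple (Cuchiero et al., 2020; Li et al., 2023). Those results concern invertible flows in a fixed finite dimension. In tile self-assembly, a fixed tile set can build many shapes when the temperature is programmed (Kao & Schweller, 2006; Summers, 2012). We borrow the idea of storing the program in a global schedule. Tiles, however, have directional bonds and many species. Our particles are isotropic and may all be identical, and the system is infinite, so errors occur somewhere in every stage and must be contained.

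**Poisson factors and local computation.** Equivariant functions of Poisson noise, and distances defined through stationary couplings, come from ergodic theory (Ornstein & Weiss, 1987; Holroyd et al., 2011). Our approximation of factors uses two known ideas. Random labels strengthen message passing (Abboud et al., 2021), and common neighbors reveal distances in a geometric graph (Díaz et al., 2020). The example in Proposition 6 adapts the cell process of Baddeley & Silverman (1984).

## 3 Preliminaries

Fix a dimension $d\ge1$, a set of types $\mathcal M=\{1,\dots,K\}$ with $K\ge1$, and an intensity $\nu>0$. A configuration is a locally finite subset of $\mathbb R^d\times\mathcal M$. Let $\Pi_\nu$ be the Poisson law with intensity $\nu$ per type.

A law is *Euclidean-invariant* if it is preserved by translations, rotations, and reflections of positions. It is *locally absolutely continuous* if $P|_W\ll\Pi_\nu|_W$ for every bounded window $W$.

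### 3.1 Error per unit volume

For stationary laws of finite intensity, define

$$\mathsf D(P,Q)=\inf\ \mathbb E\,\big|(X\triangle Y)\cap([0,1]^d\times\mathcal M)\big|,$$

where the infimum is over jointly stationary couplings $X\sim P$, $Y\sim Q$. This distance charges every point that is not reproduced exactly, and

$$d_{\rm TV}(P|_W,Q|_W)\le |W|\,\mathsf D(P,Q).\tag{1}$$

A weaker distance allows small displacements. Let $\mathsf T(P,Q)$ be the infimum of those $\varepsilon$ for which there is a jointly stationary coupling and partial matching with two properties. Matched points have the same type and lie within distance $\varepsilon$, and unmatched points have intensity at most $\varepsilon$. Then $\mathsf T\le\mathsf D$. Gluing couplings over their common marginal gives the triangle inequality for both distances.

### 3.2 Poisson factors and selections

Let $\Omega$ be a unit-intensity Poisson process on $\mathbb R^d\times\mathcal M\times[0,\infty)$. We call the last coordinate the *label*. By splitting labels, $\Omega$ supplies countably many independent copies of itself and any number of independent random variables at each point.

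A *Poisson factor* is the law of a finite-intensity configuration $\Phi(\Omega)$, where $\Phi$ is measurable and commutes with Euclidean isometries. There is no restriction on the range or complexity of $\Phi$. It is a *Poisson selection* if $\Phi$ keeps a subset of the points of $\Omega$ and forgets their labels.

### 3.3 Reverse dynamics and pair schedules

Given a field $r$, the DPSM dynamics insert a point $u$ into $X$ with intensity $\nu r(u;X)$ and remove $z\in X$ at rate $1/r(z;X\setminus\{z\})$. We use the fields

$$\log r((x,a);X)=c_a+\sum_{(y,b)\in X}\psi_{ab}(|x-y|),\qquad
\psi_{ab}(s)=\begin{cases}-\infty,&s\le h,\\[2pt] \sum_{k=0}^{2d+3}w_{kab}\,s^{-k},&h<s\le1,\\[2pt] 0,&s>1,\end{cases}\tag{2}$$

where $w_{kab}=w_{kba}$. This is the radial form of Anonymous (2026, equations 58–59), with inverse powers as the basis and an added hard core. The range one is only a choice of units, since $\nu$ and the target are arbitrary.

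A *stage* consists of a duration $\tau>0$, a radius $h\in(0,1)$, and real parameters $(c,w)$. Points within distance $h$ of another point have infinite removal rate and are deleted when the stage begins. The configuration then stays $h$-separated, so the rates are bounded and the dynamics are well defined on $\mathbb R^d$ (Appendix A.1).

A *pair schedule* is a finite sequence of stages. Its *output* is the final law when the initial law is $\Pi_\nu$.

## 4 Generation with pair fields

### 4.1 Local universality

**Theorem 1 (Local universality).** *Let $P$ be Euclidean-invariant and locally absolutely continuous. For every bounded window $W$ and every $\varepsilon>0$, some pair schedule has an output $Q$ with*

$$d_{\rm TV}(P|_W,Q|_W)\le\varepsilon .$$

*Without absolute continuity, a law is a weak limit of pair-schedule outputs if and only if it is Euclidean-invariant.*

The window may be arbitrarily large compared with the interaction range. The target need not be Gibbs, mixing, or ergodic.

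### 4.2 Approximation over all of space

In Theorem 1 the schedule depends on the window. The next result describes what one schedule can achieve throughout an infinite tissue.

**Theorem 2 (Characterization per unit volume).** *Among stationary laws of finite intensity:*

1. *pair-schedule outputs and Poisson selections have the same $\mathsf D$-closure;*
2. *pair-schedule outputs and Poisson factors have the same $\mathsf T$-closure.*

Thus every equivariant generator driven by Poisson noise, with an output of finite intensity, can be replaced by a pair schedule. The cost is an arbitrarily small displacement of cells and an arbitrarily small density of unmatched cells.

### 4.3 Bounded windows

To remove the symmetry assumption, let the activities $c_a$ depend on position.

**Theorem 3 (Arbitrary laws on a cube).** *Let $W$ be a cube, let $P_0\ll\Pi_\nu|_W$, and let $\varepsilon>0$. Run the dynamics in $W$ from $\Pi_\nu|_W$, allowing each $c_a$ to be piecewise constant on finitely many subcubes. Some such pair schedule has an output $Q$ with $d_{\rm TV}(P_0,Q)\le\varepsilon$.*

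### 4.4 Simulating local rules

All three theorems follow from a simulation result. A *local rule* has three steps.

1. Sample Poisson *nodes* with a finite intensity $z$ per type. The initial state of a node is its type and an independent uniform bit string of fixed length.
2. Run finitely many rounds. In each round, a node's new state is a prescribed function of its own state and the set of states of its *neighbors*, the other nodes within distance one. All state sets are finite.
3. Keep the nodes whose final states lie in a prescribed set.

**Theorem 4 (Simulation).** *The law produced by any local rule is a $\mathsf D$-limit of pair-schedule outputs.*

The schedule replaces each node by a cluster whose points lie at widely separated microscopic scales. Inverse powers can address one scale at a time, so a chosen point can be removed according to the number of points inside its scale. These threshold tests suffice to apply any function to the size of a cluster. The constant basis function then lets a cluster read the sizes of its neighbors.

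Appendix A gives the construction. Appendix B shows that local rules are dense among Poisson selections and deduces Theorems 1–3.

## 5 Consequences for DPSM

### 5.1 Many-body fields

**Corollary 5.** *Let $r(u;X,t)$ be measurable, Euclidean-invariant, of finite range, and bounded between two positive constants. The law that its DPSM dynamics generate from $\Pi_\nu$ in finite time is a $\mathsf D$-limit of pair-schedule outputs.*

This law is a Poisson selection by Appendix A.1, so Theorem 2 applies. The range of $r$ may be much larger than one.

### 5.2 Time-dependent generation versus equilibrium sampling

A static pair energy of range one has no such universality. Let $j$ be the density of one of its Gibbs laws on the ball $B(0,3)$. Points in $B(0,1)$ do not interact with the exterior of that ball. Hence, for almost all $x,y,z\in B(0,1)$,

$$j(\{x,y,z\})\,j(\{x\})\,j(\{y\})\,j(\{z\})=j(\{x,y\})\,j(\{x,z\})\,j(\{y,z\})\,j(\emptyset).$$

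This identity passes to total variation limits along an almost everywhere convergent subsequence. It fails for a Gibbs law with finite potentials of range one and a nonzero three-body term. Such a law is at positive distance from all these equilibria, yet Theorem 1 applies to it whenever it is Euclidean-invariant.

### 5.3 What noisy pseudolikelihood selects

DPSM corrupts data by keeping each point with probability $e^{-t}$ and adding Poisson points of intensity $(1-e^{-t})\nu$. It then minimizes negative pseudolikelihood (NPL) on the corrupted law. For $K=1$, the population risk per unit volume is

$$\mathcal L_t(r)=\nu\,\mathbb E\,r(0;X_t)-\mathbb E\sum_{x\in X_t\cap[0,1]^d}\log\big(\nu r(x;X_t\setminus\{x\})\big).$$

**Proposition 6 (A target invisible to pair-field NPL).** *For $K=1$ there is a Euclidean-invariant, locally absolutely continuous, non-Poisson law with the following property. At every $t\ge0$, the field $r\equiv1$ is the unique minimizer of $\mathcal L_t$, up to null sets, among pair fields with bounded finite-range potentials. Pair fields with a hard core have infinite risk.*

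The optimum therefore generates $\Pi_\nu$, although pair schedules approximate this target by Theorem 1. Appendix C gives the proof.

## 6 Discussion

With an adjustable hard core and a schedule of unrestricted length, neither interaction order nor interaction range limits the approximation power of DPSM dynamics. Richer fields must therefore be justified by efficiency or by trainability. Proposition 6 shows that trainability on the fixed corruption path is one such justification.

Our schedules use very many stages, very large weights, and very small distances. They are not proposed as samplers or as models of biological development. The proof also uses the singularity of the basis at zero, so it does not cover a fixed finite family of bounded functions such as Gaussian bumps. It remains open what can be generated at a prescribed spatial resolution, and which training objectives can exploit auxiliary points.

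## A Simulation of local rules

This appendix proves Theorem 4. Fix a local rule with intensity $z$ and $n$ rounds. We call the points of the evolving configuration *atoms*.

Parameters are chosen in this order: a separation $\eta\in(0,1)$, an integer $J$ and the number of stages (Appendix A.5), and finally $R\to\infty$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on everything except $R$.

### A.1 Graphical construction and one-directional stages

We use the usual Poisson construction (cf. Garcia & Kurtz, 2006). Insertion proposals form a Poisson process in position, type, time, and a mark $u\ge0$. Every atom has an independent Poisson clock in time and a mark $u\ge0$. A proposal or clock event is accepted when $u$ is at most the current rate.

For bounded rates, only bounded marks matter. If the range is finite, a decision depends on others through chains of distinct nearby points with decreasing event times. Within a stage, the expected number of such chains of length $k$ starting in a bounded set is at most $C^k/k!$. Each decision therefore involves finitely many events, and the process is uniquely defined. The construction is equivariant and keeps a subset of the initial and proposed points. Hence every pair-schedule output, and every law in Corollary 5, is a Poisson selection.

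Rescale the time in a stage to $[0,1]$, and let $g$ have the form of the right side of (2).

- Taking $r=e^g/(\tau\nu)$ gives insertion rate $e^g$ and removal rate $\tau^2\nu e^{-g}$. We call this an *insertion stage*.
- Taking $r=\tau e^g$ gives removal rate $e^{-g}$ and insertion rate $\tau^2\nu e^g$. We call this a *removal stage*.

On $h$-separated configurations, $g$ is bounded outside the hard core. We always take $\tau$ so small that events in the unwanted direction have rate at most $1/R$ per unit cube, in every configuration.

### A.2 Nodes, scales, and molecules

The first stage removes every atom at rate $R$. The second inserts atoms at rate $z$ per type, with hard core $\eta$ and no other interaction.

Let $\omega$ be the Poisson process of proposals in the second stage. Let $V\subset\omega$ be the points that would be accepted from an empty start without removals. Dependency chains are finite, so in any fixed ball the configuration after two stages equals $V$ with probability $1-o(1)$.

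We condition on $V$ and use its points as nodes. Each node has at most $\Delta=\lceil(3/\eta)^d\rceil$ neighbors. Almost surely, no two nodes are at distance exactly one.

Set

$$q=d+1,\qquad h=R^{-(q+1)2^J-2},\qquad \rho_j=hR^{2^j}\ \ (0\le j\le J),\qquad \delta=R^{-1/(2q)}.$$

Put $\rho_{-1}=h$ and $R_j=\rho_j/\rho_{j-1}$. Then

$$R_j\ge R,\qquad \rho_j/h\le R_j^2,\qquad R\,R_j^{2q}\rho_j\le 1/R.\tag{3}$$

All remaining stages except the last have hard core $h$. A distance $s$ is *at scale $j$* if $|\rho_j/s-1|\le\delta$.

The *molecule* of a node $v$ consists of atoms of the type of $v$:

- two *base atoms*, within $2\rho_0$ of $v$, whose distance is at scale $0$;
- some of the *registers* $1,\dots,J$, where register $j$ is one atom whose distances to the base atoms and to all lower registers present are at scale $j$.

The *inner mass* of register $j$ is the number of base atoms and lower registers present.

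We say that a stage performs an operation *locally* if the following holds for each fixed ball $B$. Suppose the configuration has the stated input form within distance four of $B$. Then it has the stated output form in $B$ with probability $1-o(1)$, uniformly in the molecular geometry and in the separated configuration elsewhere. The number of stages will not depend on $R$, so local operations can be composed by starting from a larger ball.

### A.3 Growth and containment

Growth requires attraction, which could spread an error through the whole space. The potential below prevents this in every configuration.

**Lemma 7 (Growth).** *Suppose each node carries a molecule with registers $1,\dots,j-1$, or a single atom if $j=0$, and there are no other atoms. One insertion stage locally adds between $1$ and $C_d$ atoms of the node's type to each node, and no other atoms. All distances within a node's cluster that involve a new atom are at scale $j$. Other clusters change its insertion rates by a factor $1+o(1)$.*

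*Proof.* Put $\kappa=20/R_j$ and $\zeta=\rho_j/s$. Define

$$p_{aa}(\zeta)=\zeta\Big[1-\Big(\frac{\zeta-1}{\kappa}\Big)^{2q}\Big],\qquad p_{ab}(\zeta)=-\kappa^{-2q}\zeta\quad(a\ne b).$$

These are polynomials in $1/s$ of degree at most $2d+3$. Use the insertion rate

$$\exp\Big(R\Big[\sum p_{ab}(\zeta)-\tfrac14\Big]\Big),$$

where the sum is over atoms within distance one.

Call an insertion *admissible* if there is an atom within $5\rho_j$ of it, and every such atom has its type and is at scale $j$ from it. We claim that all other insertions have rate at most $e^{-R/4}$.

Each term of the sum is at most $2$, and only atoms within $2\rho_j$ give positive terms. This proves the claim when no atom is within $5\rho_j$. In general, the hard core and (3) bound the sum of the positive terms by $O(R_j^{2d})$. An atom within $5\rho_j$ of the wrong type or scale contributes at most

$$\tfrac15\big[1-(\delta/\kappa)^{2q}\big]\le-cR_j^{2d+1}.$$

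The sum is then negative for large $R$, which proves the claim.

Thus, with probability $1-o(1)$, the enlarged ball sees no removal and only admissible insertions. Work on this event, and let $x$ be a new atom at distance at least one from the boundary of that ball. It has an older atom $y$ at scale $j$. If $y$ is also new, then $y$ has an older atom $y'$ at scale $j$. Since $|x-y'|<5\rho_j$, admissibility of $x$ puts $y'$ at scale $j$ from $x$ as well. Iterating, we find that $x$ is at scale $j$ from an atom present at the start of the stage.

Growth therefore cannot enter from outside, and each new atom attaches to one node. All atoms of that node lie within $5\rho_j$ of one another, so all new distances are at scale $j$. Packing bounds the number of new atoms by $C_d$. The atoms of other nodes are bounded in number and at distance at least $\eta/2$. Their contribution to the log rate is $O(R\kappa^{-2q}\rho_j)=o(1)$ by (3).

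Finally, fix an old atom $y$ of a node. If $\big||x-y|-\rho_j\big|\le\rho_{j-1}$, every old atom of that node has $|\zeta-1|\le\kappa/5$ and contributes at least $1/2$. Until the first insertion, the rate is therefore at least $e^{R/4-o(1)}$ on a set of volume at least $ch^d$. Since $h$ is a fixed power of $R$, an insertion occurs with probability $1-o(1)$. □

### A.4 Selective removal

A *test at scale $j$* is the removal stage in which an atom $x$ of type $a$ has rate

$$(\log2)\,R^{L(x)-\theta_a},\qquad L(x)=\sum_{y\ne x,\ |x-y|\le1}\big[\alpha(2\zeta-\zeta^2)+\beta\big],\qquad \zeta=\frac{\rho_j}{|x-y|}.\tag{4}$$

The parameters $\alpha\ge1$, $\beta\in\{0,1\}$, and $\theta_a$ do not depend on $R$. Unless stated otherwise, $\alpha=1$, $\beta=0$, and all $\theta_a$ equal a common $\theta$.

The function $2\zeta-\zeta^2$ never exceeds one, and

$$2\zeta-\zeta^2=\begin{cases}1+O(\delta^2)&\text{at scale }j,\\ O(1/R)&\text{at larger scales and between nodes,}\\ \text{at most }-R^2/8&\text{at smaller scales.}\end{cases}\tag{5}$$

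Both error terms are $o(1/\log R)$, so they change the rates by a factor $1+o(1)$.

**Lemma 8 (Testing a register).** *Suppose the configuration consists of one molecule per node. Let $j\ge1$ and $\theta_a>\beta(\Delta+1)(J+2)$. Locally, the test removes no atom other than register $j$. While that register is present, its removal rate is*

$$(1+o(1))(\log2)\,R^{\alpha m+\beta S-\theta_a},$$

*where $m$ is its inner mass and $S$ is the current number of other atoms within distance one.*

*Proof.* With probability $1-o(1)$ the enlarged ball sees no insertion. An atom more than distance one inside it then has at most $(\Delta+1)(J+2)$ other atoms in range.

Every base atom or lower register has a base atom at a scale below $j$, so its exponent in (4) tends to $-\infty$. A higher register has exponent at most $\beta(\Delta+1)(J+2)-\theta_a+O(1/R)$, which is negative and bounded away from zero. The first removal of any of these atoms has probability $o(1)$. The rate of register $j$ follows from (5). □

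Thus, with probability $1-o(1)$, register $j$ is removed if the exponent stays positive and survives if it stays negative. If the exponent is zero, the register survives with probability $1/2+o(1)$.

**Building the molecules.** For $j=0,\dots,J$, apply Lemma 7 and then a test at scale $j$ with $\theta=j+3/2$. Before growth, each node has $j+1$ atoms. When $k$ new atoms are present, each of them has $L=j+k+o(1/\log R)$.

For $j\ge1$, the old atoms are protected by (5), and removal stops when one new atom is left. For $j=0$, all atoms have this value of $L$, and removal stops when two atoms are left. Locally, every node now carries a molecule with all $J$ registers.

### A.5 Computing with cluster sizes

We use the registers in consecutive blocks, from the inside out. Between operations, the first few registers are *used* and all the others are present. The *code* of a node is the number of its atoms among the base atoms and used registers. It equals the inner mass of the first unused register.

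**Lemma 9 (Recoding).** *Suppose the codes lie in a known finite set, and let $F$ map that set to the nonnegative integers. For every sufficiently large integer $c$, finitely many tests locally change each code $m$ to $c+F(m)$.*

*Proof.* Take a block of unused registers and test them from the outermost to the innermost. When the $i$th register from the inside is tested, its inner mass is $m+i-1$. For any possible code $m_i$, the threshold $m_i+i-1/2$ keeps this register exactly when $m\le m_i$.

The block therefore adds $\sum_i\mathbf 1\{m\le m_i\}$ to the code. Every nonnegative, nonincreasing integer function on the set of codes has this form.

Let $\Lambda=1+\max F$. First add $c_1-(\Lambda+1)m$, with $c_1$ large. The new code is $m'=c_1-\Lambda m$, so distinct codes now differ by at least $\Lambda$. Consequently $c+F(m)-m'$ is a nonincreasing function of $m'$, and it is nonnegative for large $c$. Add it with a second block. □

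We can thus store a state from any finite set $\Sigma$ in the code, and apply any function to it. For $\Sigma_1\subset\Sigma$, let $N_v$ be the number of neighbors of $v$ and $N_v^+$ the number whose state is in $\Sigma_1$.

**Lemma 10 (Input and communication).** *Fix a state $\sigma$. Finitely many tests locally allow every node in state $\sigma$ to record any one of the following bits, while all nodes retain their states:*

1. *an independent fair coin;*
2. *whether its type is a given $a$;*
3. *whether $(N_v,N_v^+)\ge(k,e)$ in lexicographic order, for given $k\ge1$ and $e\in\{0,1\}$.*

*Proof.* Number the states by $i:\Sigma\to\{1,\dots,|\Sigma|\}$. Choose integers $H>2|\Sigma|\Delta$ and $c\ge H(\Delta+1)$, with $c$ large enough for Lemma 9. Recode each state $\sigma'$ as

$$c+H\mathbf 1\{\sigma'\in\Sigma_1\}+2i(\sigma').$$

Let $m$ be the code of $\sigma$. We test the first unused register. Distinct codes differ by at least two, so the resulting code determines both the old state and the outcome. A further recoding discards the outcome at nodes in other states.

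For the coin, take $\theta=m$. For the type, take $\theta_b=m\pm1/2$ according to whether $b=a$.

For the third bit, let $U$ be the number of unused registers and put $c'=c+U$. Take

$$\beta=1,\qquad\alpha=(\Delta+1)(J+2),\qquad\theta=(\alpha+1)m+U-1+c'k+He-\tfrac12 .$$

Lemma 8 applies because $\theta>\alpha$. In a fixed ball and for large $R$, atoms of two nodes are within distance one exactly when the nodes are neighbors. For a node $v$ in state $\sigma$, the exponent in Lemma 8 is therefore

$$S_v-c'k-He+\tfrac12,$$

where $S_v$ counts the atoms of neighboring molecules. Each neighbor loses at most one atom during the stage. Hence, at all times,

$$0\le S_v-c'N_v-HN_v^+\le2|\Sigma|\Delta<H.$$

Since $c'\ge H(\Delta+1)$, the exponent stays positive if $(N_v,N_v^+)\ge(k,e)$ and stays negative otherwise. □

By going through the states one at a time, every node can record each of these bits. The first two kinds initialize the local rule. For a round of the rule, let $\Sigma_1$ consist of the states that record a given state from the previous round. Then

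$$N_v^+\ge1\quad\Longleftrightarrow\quad(k,1)\le(N_v,N_v^+)<(k+1,0)\ \text{ for some }1\le k\le\Delta .$$

Each node can therefore learn the set of its neighbors' states, and Lemma 9 performs the update. After the last round, one more recoding and test leave a final register present exactly at the nodes to be kept.

The numbers of registers and tests used depend only on the rule and on $\Delta$. We let $J$ be the number of registers. Although the thresholds involve $J$, the number of registers does not depend on them, so this definition is not circular.

### A.6 Erasing the auxiliary atoms

The schedule ends with five steps.

1. Remove registers $1,\dots,J-1$ by tests with $\theta=3/2$.
2. Test at scale $0$ with $\theta=1/2$. This removes one of the two base atoms. A discarded node now has one atom, and a kept node has two atoms at scale $J$.
3. Use (4) at scale $J$ with $-\zeta$ in place of $2\zeta-\zeta^2$, and $\theta=-1/2$. Single atoms have exponent $1/2+o(1)$ and are removed. Paired atoms have exponent $-1/2+o(1)$ and survive.
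4. Test at scale $J$ with $\theta=1/2$. This removes one atom from each pair.
5. Run a stage of duration $1/R$ with hard core $\eta/2$ and $c=w=0$.

The last step locally changes nothing. It ensures that the final configuration $Y$ is $\eta/2$-separated even where errors have occurred. Locally, $Y$ consists of one atom near each kept node.

### A.7 Proof of Theorem 4

It remains to construct a stationary coupling in which the locations agree exactly.

For each $v\in V$, run the molecule-building stages in $B(v,\eta/3)$ alone, starting from the atom $v$ and using the same proposals and clocks. These balls are disjoint, so the resulting shapes relative to $v$ are independent and identically distributed. Their law does not depend on the type of $v$. Each shape equals the actual one with probability $1-o(1)$, because a successful run has a bounded number of events and the two sets of rates have ratio $1+o(1)$.

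Define each coin by whether the tested register's clock has a mark $u\le\log2$ during the stage. Define the choices in steps 2 and 4 by which of the two clocks first has a mark $u\le(\log2)R^{1/2}$. Where the relevant atoms do not exist, use a fresh fair bit. All these bits are exactly fair and independent of each other and of the past. They agree with the actual outcomes with probability $1-o(1)$.

The isolated shape and the two choices determine the displacement $\xi_v$ of the surviving atom. Set $\xi_v=0$ if the isolated run fails. The $\xi_v$ are independent and identically distributed, satisfy $|\xi_v|\le4\rho_J$, and are independent of $\omega$ and the coins. Give the points of $\omega\setminus V$ fresh bit strings and displacements with the same laws.

Independent displacements preserve a homogeneous Poisson process (Last & Penrose, 2017). Hence $\omega'=\{v+\xi_v:v\in\omega\}$ is Poisson with independent bit strings. Let $X$ be the output of the local rule on $\omega'$. It has exactly the target law, and $(X,Y)$ is jointly stationary.

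Call $v\in\omega$ *bad* if $B(v,n+2)$ contains two points of $\omega$ at distance at most $\eta$. If $v$ is not bad, then $V$ and $\omega$ agree in $B(v,n+1)$, so the rule makes the same decision at $v$ on both. With probability $1-o(1)$, the displacements change no neighbor relation near the unit cube and move no point across its boundary. Thus, with probability $1-o(1)$, the number of points of $X\triangle Y$ in the cube is at most the number of bad points there.

The counts of $X$ and $Y$ in the cube are uniformly integrable, since $X\subset\omega'$ and $Y$ is $\eta/2$-separated. Therefore

$$\limsup_{R\to\infty}\mathsf D(\mathrm{Law}\,X,\mathrm{Law}\,Y)\le\text{intensity of bad points}.$$

The right side tends to zero as $\eta\to0$. □

## B From local rules to general laws

### B.1 Density of local rules

**Lemma 11.** *Every Poisson selection is a $\mathsf D$-limit of laws produced by local rules.*

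*Proof.* The selection has finite intensity, so discarding selected points with labels at least a large integer $z_0$ costs arbitrarily little. Add to $\Omega$ a root at the origin, with a uniform type and a uniform label in $[0,z_0)$. Let $\varphi$ indicate that the root is selected. By the Mecke formula, another stationary rule that keeps only labels below $z_0$ has mismatch intensity $Kz_0$ times its probability of disagreeing with $\varphi$.

For a point $x$ with label $\ell<2^n$, define finite-valued colors by

$$C_n^0(x)=(\text{type of }x,\lfloor2^n\ell\rfloor),$$

$$C_n^{k+1}(x)=\Big(C_n^k(x),\ \{C_n^k(y):0<|x-y|\le1,\ \text{label of }y<2^n\}\Big).$$

A local rule with intensity $2^n$ and $2n$ random bits computes $C_n^n$. By induction, $C_N^N(x)$ determines $C_n^k(x)$ for $n,k\le N$, whenever the latter is defined. The colors $C_n^n$ of the root therefore generate increasing $\sigma$-fields. By martingale convergence, it suffices to show that they jointly determine $\varphi$ almost surely.

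Restrict to the Borel set of rooted configurations with the following almost sure properties.

- Labels are distinct, and positions are distinct and dense.
- A bounded region contains finitely many points with bounded labels.
- For every pair of points $x,y$,
$$\lim_{N\to\infty}\frac{\#\{\text{common neighbors of }x,y\text{ with label}<N\}}{KN}=|B(x,1)\cap B(y,1)|.\tag{6}$$

The last property follows from the law of large numbers and the Mecke formula.

Suppose two such configurations have the same root colors. Write $x\sim x'$ if $C_n^k(x)=C_n^k(x')$ for all $k$ and all large $n$. The roots are related, and related points have equal labels and types.

Let $x\sim x'$, and let $y$ be a neighbor of $x$. For each large $n$, some neighbor of $x'$ has the same color $C_n^n$ as $y$. These neighbors have bounded labels, so one of them, $y'$, occurs infinitely often. Hence $y\sim y'$. The same holds with the two configurations exchanged.

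Both neighbor graphs are connected and labels are distinct, so $\sim$ is a graph isomorphism preserving labels and types. The right side of (6) is strictly decreasing in $|x-y|$ on $[0,2]$. The isomorphism and its inverse therefore preserve distances below two. Chaining along nearly straight paths shows that both are 1-Lipschitz. The isomorphism thus extends to an isometry of $\mathbb R^d$ fixing the origin, and $\varphi$ agrees on the two configurations.

The images of $\{\varphi=0\}$ and $\{\varphi=1\}$ under the color map are consequently disjoint analytic sets. By Lusin's separation theorem, two disjoint analytic subsets of a Polish space are separated by a Borel set (Kechris, 1995, Theorem 14.7). So $\varphi$ is a Borel function of the root colors. □

### B.2 Proof of Theorem 2

Every pair-schedule output is a selection by Appendix A.1. Lemma 11 and Theorem 4 give the reverse approximation, which proves part 1.

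Every selection is a factor. For part 2 it therefore suffices to approximate a factor by selections in $\mathsf T$. Generate the factor $X$ from one copy of the noise. For each point of $X$, select from an independent copy the point of the same type with the smallest label within distance $\varepsilon$.

This is a Poisson selection. Match each point of $X$ to its choice, unless another point of $X$ of the same type lies within $2\varepsilon$. The intensity of these exceptional points tends to zero with $\varepsilon$, by dominated convergence. The intensity of unmatched points is at most twice as large. □

### B.3 Proof of Theorem 1

By Theorem 2 and (1), it suffices to approximate $P|_W$ by a selection. Let $p$ be the density of $P$ on $B(0,s)$ relative to $\Pi_\nu$. Averaging over the orthogonal group makes $p$ exactly invariant. For large $H$, the law with density proportional to $\min(p,H)$ is arbitrarily close to $P|_{B(0,s)}$ in total variation.

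Use one copy of the noise to create Poisson centers of small intensity $\gamma$. Take further independent copies $\Omega_1,\Omega_2,\dots$. At each location, assign the points of $\Omega_i$ to the $i$th nearest center. Given the centers, each of them receives an independent copy of the noise.

Each center $x$ divides its noise in $B(x,s)$ into independent $\Pi_\nu$ configurations $Z_1,Z_2,\dots$. It accepts $Z_i$ with probability $\min(p(Z_i-x),H)/H$. From the first accepted configuration it keeps the points in its Voronoi cell. This is an equivariant selection of finite intensity.

Let $\gamma\to0$ and then $s\to\infty$. With probability tending to one, $W$ lies in a single Voronoi cell and in the ball around that cell's center. Given centers with this property, the law in $W$ is $P|_W$ up to the truncation error. This proves the first assertion.

For a general invariant $P$, displace each point independently and uniformly in a small ball. The resulting law is invariant and locally absolutely continuous, and it converges weakly to $P$ as the ball shrinks. Apply the first assertion on growing windows. Conversely, pair-schedule outputs are invariant, and invariance passes to weak limits. □

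### B.4 Proof of Theorem 3

Rejection sampling with a truncated density approximates $P_0$ in total variation by a selection from $\Omega|_W$ with finite expected size. As in Lemma 11, we may discard selected points with large labels.

Color each point of label $\ell<2^n$ by its type, by $\lfloor2^n\ell\rfloor$, and by its dyadic subcube of generation $n$. The color of a root and the set of all colors present generate increasing $\sigma$-fields, which together determine the rooted noise. By martingale convergence, a rule based on these two quantities reproduces the selection with an expected number of mismatches tending to zero.

With probability tending to one, the neighbor graph on these points is connected and has diameter at most $n$. In that case every node learns the set of colors present in $n$ rounds. The selection is thus approximated by a local rule whose nodes also know their subcube.

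Appendix A simulates this rule with one change. A node reads its subcube as it reads its type in Lemma 10, using a threshold $\theta_a$ that depends on the subcube. This is a position-dependent activity. As $R\to\infty$, the probability that a molecule or displacement crosses a subcube boundary tends to zero. The coupling of Appendix A.7 then gives agreement throughout $W$ with arbitrarily high probability. □

## C Noisy pseudolikelihood of pair fields

*Proof of Proposition 6.* Center a ball of volume $1/\nu$ at each point of a Poisson process, and discard every ball that meets another. In each remaining ball, independently place either no points or two independent uniform points, with equal probabilities. Outside the balls, place a Poisson process of intensity $\nu$. The resulting law is Euclidean-invariant and locally absolutely continuous.

The count $N$ in a ball satisfies $\mathbb EN=\mathbb EN(N-1)=1$. Given the balls, the first two factorial moment densities are therefore $\nu$ and $\nu^2$. The third is zero on triples in a common ball and $\nu^3$ elsewhere, so the law is not Poisson.

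Corruption preserves the densities $\nu$ and $\nu^2$. For $r=e^g$ with $g(x;X)=c+\sum_{y\in X}\psi(|x-y|)$, it follows that

$$\mathbb E\sum_{x\in X_t\cap[0,1]^d}g(x;X_t\setminus\{x\})=\nu\Big(c+\nu\int\psi(|y|)\,dy\Big)=\nu\,\mathbb E\,g(0;X_t).$$

Hence

$$\mathcal L_t(r)-\mathcal L_t(1)=\nu\,\mathbb E\big[e^{g(0;X_t)}-1-g(0;X_t)\big]\ge0,$$

with equality only if $g(0;X_t)=0$ almost surely. Finally, pairs at distance below any $h>0$ have positive intensity, so a hard core makes the logarithmic term infinite. □
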